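# The Exact Dimension-Free Information Threshold for Active State Estimation with User-Specified Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much information a sensor network must collect to estimate a given component of a hidden state to a user-specified accuracy, uniformly in the dimension. As in the framework of Freundlich, Lee, and Zavlanos, the noise is Gaussian, past observations steer the sensors, and sensing stops when the smallest eigenvalue of the information matrix reaches a threshold $\tau$. We assume that the information matrix of every measurement has condition number at most $\rho$. The filter sees the measurements and their information matrices but not the planning rule, and its error is taken in the worst case over states and planners. The information filter then reports a variance of at most $1/\tau$, while for every $\rho>1$ its mean squared error can grow linearly with the dimension. We construct a filter whose mean squared error is at most $K(\rho)/\tau$ in every dimension, and we prove that no filter achieves a smaller constant in all dimensions. The same constant is exact at every confidence level. It is given by one scalar equation, and $K(\rho)\sim\rho/(1+e^2)$ as $\rho\to\infty$.

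## I. Introduction

In this paper, we ask what accuracy a minimum-eigenvalue threshold can certify when measurements are planned in closed loop. Freundlich, Lee, and Zavlanos [1] steer mobile sensors until the information matrix $S$ of each hidden state satisfies $S\succeq\tau I$, and they fuse the data with an Information Consensus Filter (ICF) [2]. Their convergence theorem concerns the optimization that selects the next sensor positions. The threshold is then interpreted as a bound of $1/\tau$ on the variance in every direction. This interpretation is valid for a measurement sequence fixed in advance. In closed loop, however, the weight that the filter gives to an early measurement depends on later sensor positions, which depend on the noise in that same measurement.

This effect is well known in regression with adaptive covariates [3]. The self-normalized inequality of [4] controls it at the cost of a log-determinant, which grows with the dimension. Lattimore [5] showed that this cost is real in continuous time. Khamaru et al. [6] proved a minimax lower bound, of order dimension times the logarithm of the horizon, for the normalized error of a single coordinate. See [7] for recent lower bounds in kernel regression. Lin et al. [8] obtain bounds that do not grow with the dimension when only a few covariates are adaptive.

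These works use scalar observations, whose information matrices have rank one. A sensor in [1] instead observes the whole state, and its precision across the viewing direction is $\rho$ times its precision along it. This bounded *eccentricity* permits a dimension-free guarantee under unrestricted feedback. To estimate $v^\top x$, one can discard all other components of the measurements and apply scalar sequential estimation in the manner of [9]. By the Kantorovich inequality [10], this inflates the variance $1/\tau$ by at most $(1+\rho)^2/(4\rho)$. It is not evident whether any inflation is necessary, or what its smallest value is.

**Contributions:** We find the smallest dimension-free inflation factor $K(\rho)$ for every $\rho>1$. It satisfies
$$K(\rho)\sim\frac{\rho}{1+e^2}\quad(\rho\to\infty),\qquad K(\rho)-1\sim\frac{(\rho-1)^3}{12}\quad(\rho\to1).$$
The upper bound holds in every dimension. The matching lower bound holds as the dimension grows. It applies to all filters that are not told the planning rule, including nonlinear and randomized ones, and it uses only measurements with one weak viewing direction, as in [1]. To our knowledge, neither bound was known. The worst case is over all planners, without motion constraints, so we make no claim that the particular planner of [1] attains it.

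Our filter assigns each weight before it sees the corresponding noise. This idea comes from sequential estimation [9] and online debiasing [6], [11], [12]. Deriving an online rule from a special convex function follows the Burkholder method [13], [14]. The lower bound uses the classical second-moment calculation for a mean distributed on a sphere [15]. The new ingredients are the special function, the extremal sensing plan, and a feedback rule that makes past data in a newly chosen direction useless.

Section II formulates the problem and Section III develops the filter. Section IV states the main results, and Section V proves the main theorem from lemmas established in the appendices. Section VI evaluates the threshold for the eccentricity used in [1], and Section VII concludes.

## II. Problem Formulation

Consider a fixed hidden state $x\in\mathbb R^p$. In round $t$, a planner selects a positive definite information matrix $Q_t$, using the past observations and possibly its own randomness. The network then observes
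$$y_t=x+\zeta_t, \tag{1}$$
where $\zeta_t\sim N(0,Q_t^{-1})$ conditionally on the past and on $Q_t$. We fix $\rho>1$ and assume
$$\lambda_{\max}(Q_t)\le\rho\,\lambda_{\min}(Q_t). \tag{2}$$

If several sensors measure in one round, then $Q_t$ is the sum of their information matrices and $Q_ty_t$ is the sum of their information vectors. Condition (2) is preserved under sums. We take these sums to be known exactly, as they are once consensus has converged. Independent observations of other hidden states can be treated as part of the planner's randomness.

Let $S_t=\sum_{s\le t}Q_s$ and fix $\tau>0$. Sensing stops at
$$T=\min\{t: S_t\succeq\tau I\},$$
which is required to be finite almost surely. The information filter returns $\hat x=S_T^{-1}\sum_{t\le T}Q_ty_t$.

Fix a unit vector $v$. A *filter* is any measurable, possibly randomized, function $\hat\xi$ of $(Q_t,y_t)_{t\le T}$. It may depend on $p,v,\rho,\tau$, but not on the planner. For a nondecreasing loss $\ell:[0,\infty)\to[0,\infty)$, define
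$$\mathcal R_p(\ell)=\inf_{\hat\xi}\ \sup_{x,\ \text{planner}}\ \mathsf E\,\ell\big(|\hat\xi-v^\top x|\big). \tag{3}$$
The supremum is over pairs of a state and a planner. It therefore covers models in which $Q_t$ depends on the true state, such as the model $Q(r_s,x_i)$ of [1]. Our goal is to compute $\sup_p\mathcal R_p(\ell)$.

## III. Filtering with Online Weights

We use an estimate $\sum_{t\le T}a_t^\top y_t$ in which $a_t$ depends only on $Q_1,\dots,Q_t$. If $\sum_ta_t=v$, the error is a martingale with total conditional variance $\sum_ta_t^\top Q_t^{-1}a_t$. The weights must keep this sum small without knowledge of the future matrices or of $T$.

### A. The Inflation Factor

Let $k=\sqrt{1-1/\rho}$ and $\theta_+=\operatorname{artanh}k$, so that $\cosh\theta_+=\sqrt\rho$. Define
$$\psi(\theta)=(\cosh\theta+k\sinh\theta)e^{-k\theta},\qquad H=\frac{2\rho^{3/2}}{\rho+1}e^{-k\theta_+}.$$
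Lemma V.1 shows that $\psi(\theta)=H$ has a unique solution $\theta_-\in(0,\theta_+)$. We set
$$K=K(\rho)=\frac{1}{1-k^2\tanh^2\theta_-}. \tag{4}$$
We also need the following functions of $\theta\in(0,\theta_+]$:
$$b=k\tanh\theta,\qquad h=\frac{\sinh\theta}{k},\qquad g=\cosh\theta-h,$$
$$\omega=k\rho\left(\coth\theta-k-\frac{e^{-k\theta}}{H\sinh\theta}\right),\qquad \varphi=1+\frac{b\,\omega}{1-b}.$$

### B. The Potential and the Algorithm

Given $D\in\mathbb R^p$, call $(z,N)\in\mathbb R^p\times[0,\infty)$ *admissible for $D$* if there exist $\theta\in[\theta_-,\theta_+]$ and $Y\in\mathbb R^p$ such that
$$z=gD+hY,\qquad \langle Y,D\rangle=(1-\omega)N,\qquad \|Y\|^2=(1-2\omega)N, \tag{5}$$
and
$$\theta=\theta_+\quad\text{or}\quad\|D\|^2\le\varphi N. \tag{6}$$
For a matrix $P\succeq0$ and a scalar $R$ of either sign, define
$$U(D;P,R)=\max\{z^\top Pz+RN:\ (z,N)\text{ admissible for }D\}. \tag{7}$$

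**Algorithm 1** (Filter for the direction $v$)

1. Set $r_0=v$, $P_0=0$, and $R_0=\tau$.
2. For $t=1,\dots,T$:
   - Set $q_t=\lambda_{\max}(Q_t)$, $P_t=P_{t-1}+q_tI-Q_t$, and $R_t=R_{t-1}-q_t$.
   - Let $D_t$ minimize $D^\top Q_tD+U(D;P_t,R_t)-2\langle r_{t-1},D\rangle$.
   - Set $a_t=Q_tD_t$ and $r_t=r_{t-1}-a_t$.
3. Return $\hat\xi=\sum_{t\le T}a_t^\top y_t$.

Here $P_t+R_tI=\tau I-S_t$ is the information still to be collected, and $r_t$ is the weight still to be assigned. We will show that $U$ is convex in $D$, so each round solves a strongly convex problem.

## IV. Main Results

Throughout, $Z$ is a standard Gaussian variable independent of the data.

### A. Bounds

We first record the size of $K$, and the fact that the information filter has no dimension-free guarantee.

**Proposition IV.1 (Size of the Inflation Factor).** *As $\rho\to\infty$, we have $K/\rho\to1/(1+e^2)$. As $\rho\to1$, we have $K-1\sim(\rho-1)^3/12$.*

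The proof is in Appendix A. The next example adapts a standard two-stage construction for sequential designs; see [16, Ch. 20].

**Proposition IV.2 (Error of the Information Filter).** *Let $p\ge2$ and $\kappa=(\rho-1)/(\rho+1)$. There is a two-round planner satisfying (2) for which, at $x=0$,*
$$\mathsf E\,(v^\top\hat x)^2\ge\frac{\kappa^2(p-1)}{16\,\tau}.$$

*Proof.* Let $q=\rho\tau/(\rho+1)$ and $Q_1=qI$. Let $y_\perp$ be the part of $y_1$ orthogonal to $v$, and take
$$w=\frac{v+y_\perp/\|y_\perp\|}{\sqrt2},\qquad Q_2=q(I-k^2ww^\top).$$
Then $\lambda_{\min}(S_2)=\tau$ and $S_2^{-1}=(I+\kappa ww^\top)/(2q)$. Hence $\mathsf E[v^\top\hat x\mid y_\perp]=\kappa\|y_\perp\|/4$. The claim follows from Jensen's inequality and $\mathsf E\|y_\perp\|^2=(p-1)/q$. ∎

### B. Main Result

**Theorem IV.3 (Exact Dimension-Free Risk).** *Consider the model of Section II.*

*(a) In every dimension and for every planner, Algorithm 1 satisfies*
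$$\sum_{t\le T}a_t=v,\qquad A_T:=\sum_{t\le T}a_t^\top Q_t^{-1}a_t\le\frac K\tau .$$
*Its output is unbiased and has mean squared error at most $K/\tau$. The randomized estimate $\hat\xi+\sqrt{K/\tau-A_T}\,Z$ has exactly the law $N(v^\top x,K/\tau)$.*

*(b) For every nondecreasing loss $\ell$,*
$$\sup_p\mathcal R_p(\ell)=\lim_{p\to\infty}\mathcal R_p(\ell)=\mathsf E\,\ell\big(\sqrt{K/\tau}\,|Z|\big).$$
*This remains true if planners may use only matrices $q(I-k^2ww^\top)$ with $q>0$ and $\|w\|=1$.*

The loss $\ell(s)=\mathbf 1\{s>\varepsilon\}$ gives the threshold that a user should specify.

**Corollary IV.4 (Exact Threshold).** *Let $\varepsilon>0$ and $\delta\in(0,1)$, and define $c_\delta$ by $\Pr\{|Z|>c_\delta\}=\delta$. The following are equivalent:*

- *In every dimension, some filter satisfies $\Pr\{|\hat\xi-v^\top x|>\varepsilon\}\le\delta$ for all states and planners.*
- *The threshold satisfies $\tau\ge K(\rho)\,c_\delta^2/\varepsilon^2$.*

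## V. Optimality of Algorithm 1

### A. Preliminary Results

The five lemmas below are proved in Appendices A–C. Primes denote derivatives in $\theta$. Define
$$\varphi_1=g\varphi+h(1-\omega),\qquad \varphi_2=g^2\varphi+2gh(1-\omega)+h^2(1-2\omega).$$
Substituting $Y=(z-gD)/h$ shows that (5) and $\|D\|^2=\varphi N$ hold together exactly when
$$\big(\|D\|^2,\ \langle D,z\rangle,\ \|z\|^2\big)=N(\varphi,\varphi_1,\varphi_2). \tag{8}$$

**Lemma V.1 (Scalar Relations).** *The number $\theta_-$ exists and is unique. The following hold on $[\theta_-,\theta_+]$.*

*(a) We have $b/2\le\omega\le k^2/2$, $g\ge0$, $g'<0$, and $\varphi'>0$. At the endpoints, $\omega'(\theta_-)=0$, $\varphi(\theta_-)=K$, $g(\theta_+)=0$, and $\varphi_2(\theta_+)=1$.*

*(b) We have $(h(1-\omega))'=-g'\varphi$ and $(h^2(1-2\omega))'=-2g'h(1-\omega)$. Consequently, $\varphi_1'=g\varphi'$ and $\varphi_2'=g^2\varphi'$.*

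*(c) The function $\chi=\varphi(1-2\omega)/(1-\omega)^2$ satisfies $\chi(\theta_-)=1$ and $\chi'(\theta_-)>0$. For $\theta>\theta_-$, it satisfies $1<\chi\le2$.*

*(d) The function $\gamma=-g'/\varphi'$ satisfies $4\gamma h(1-\omega)\ge g^2$.*

The next two lemmas give the upper bound.

**Lemma V.2 (Basic Potential Relations).** *The maximum in (7) is attained. As a function of $D$, the potential $U$ is nonnegative, upper semicontinuous, and homogeneous of degree two. Moreover:*

*(a) $U(D;0,\tau)\ge\tau\|D\|^2/K$.*

*(b) If $P+RI\preceq0$, then $U(\cdot\,;P,R)=0$.*

*(c) If $q>0$ and $(q/\rho)I\preceq Q\preceq qI$, then*
$$U(D;P,R)\le D^\top QD+U(D;P+qI-Q,R-q).$$

**Lemma V.3 (Convexity).** *For every $P\succeq0$ and $R\in\mathbb R$, the function $U(\cdot\,;P,R)$ is convex.*

The lower bound starts from a plan that brings in one new direction per round.

**Lemma V.4 (Extremal Plan).** *For every $\eta>0$, there exist an orthonormal basis $e_0,\dots,e_n$ of some $\mathbb R^{n+1}$, numbers $q_j>0$ and $d_j$ with $d_0=1$, and unit vectors $w_j\in\operatorname{span}(e_0,\dots,e_j)$ with the following property. If*
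$$Q_j=q_j(I-k^2w_jw_j^\top),\qquad D_j=\sum_{i\le j}d_ie_i,$$
*then*
$$\sum_{j=0}^nQ_j\succeq\tau I,\qquad \mathcal I:=\sum_{j=0}^nD_j^\top Q_jD_j\le(1+\eta)\frac\tau K .$$

In high dimension, feedback can make a constant state with $v^\top x=\xi$ look like a state that moves along the path $\xi D_j$. The data then carry only the information $\mathcal I$ about $\xi$.

**Lemma V.5 (Realization by Feedback).** *For a plan as in Lemma V.4 and every bounded nondecreasing loss $\ell$,*
$$\liminf_{p\to\infty}\mathcal R_p(\ell)\ge\mathsf E\,\ell\big(|Z|/\sqrt{\mathcal I}\big).$$
*The bound holds with planners that use only matrices $q(I-k^2ww^\top)$.*

### B. Proof of Theorem IV.3

Write $U_t=U(\cdot\,;P_t,R_t)$ and
$$V_t=\sup_D\{2\langle r_t,D\rangle-U_t(D)\}\ge0 .$$
Lemma V.2(a) gives $V_0\le K/\tau$. By Lemma V.3, the optimality condition for $D_t$ is $2r_t\in\partial U_t(D_t)$. Hence the supremum defining $V_t$ is attained at $D_t$. Using Lemma V.2(c), we obtain
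$$
\begin{aligned}
V_t+a_t^\top Q_t^{-1}a_t
&=2\langle r_{t-1},D_t\rangle-D_t^\top Q_tD_t-U_t(D_t)\\
&\le2\langle r_{t-1},D_t\rangle-U_{t-1}(D_t)\le V_{t-1}.
\end{aligned}
$$
Summing over $t$ gives $A_T\le K/\tau$. By Lemma V.2(b), $U_T$ vanishes identically. Its only subgradient is zero, so $r_T=0$ and $\sum_ta_t=v$.

Set $a_t=0$ for $t>T$, and let
$$M_t=\sum_{s\le t}a_s^\top\zeta_s,\qquad A_t=\sum_{s\le t}a_s^\top Q_s^{-1}a_s .$$
The process $M_t$ is a martingale with $\mathsf EM_t^2=\mathsf EA_t\le K/\tau$, and $\hat\xi-v^\top x=M_T$. This proves unbiasedness and the mean squared error bound.

For real $\lambda$, the process $\exp(i\lambda M_t+\lambda^2A_t/2)$ is a bounded martingale, so its value at $T$ has mean one. Therefore $M_T+\sqrt{K/\tau-A_T}\,Z$ has characteristic function $\exp(-\lambda^2K/(2\tau))$. This proves (a) and the upper bound in (b).

For bounded $\ell$, Lemmas V.4 and V.5 give the lower bound in (b) upon letting $\eta\to0$. Dominated convergence applies because a monotone function has only countably many discontinuities. For general $\ell$, apply this to $\min\{\ell,C\}$ and let $C\to\infty$. ∎

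## VI. Numerical Example

The simulations in [1] use $\rho=30$. For this value, $\theta_+\approx2.385$, $\theta_-\approx1.409$, and $K\approx4.18$. The table lists the thresholds for an accuracy of $1$ m in a given direction with $95\%$ confidence.

| Setting | Inflation factor | Threshold $\tau$ (m$^{-2}$) |
|---|---|---|
| Measurements fixed in advance | 1 | 3.84 |
| Closed loop, Kantorovich bound | 8.01 | 30.8 |
| Closed loop, Theorem IV.3 | 4.18 | 16.1 |

The last threshold suffices in every dimension, including the plane. Up to rounding, it is the smallest one that suffices in all dimensions. We do not claim that it is necessary in the plane.

## VII. Conclusion

In this paper, we determined the best dimension-free accuracy that the stopping rule $S\succeq\tau I$ can certify in a given direction, for Gaussian sensors of eccentricity at most $\rho$ and filters that do not know the planner. The nominal variance $1/\tau$ must be multiplied by exactly $K(\rho)$. Online weights attain this factor, while the information filter attains no finite factor. The exact risk in a fixed dimension $p\ge2$, and the risk of a filter designed for a known planner, are not determined here.

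## Appendix A: Proof of Lemma V.1 and Proposition IV.1

*Proof of Lemma V.1.* Direct calculation gives
$$\omega'+(\coth\theta+k)\omega=k,\qquad \omega'=\frac{k\rho}{\sinh^2\theta}\Big(\frac\psi H-1\Big),\qquad \omega(\theta_+)=\frac{k^2}2, \tag{9}$$
and
$$(\ln\psi)'=\frac{\tanh\theta}{\rho(1+b)},\qquad \psi(0)=1,\qquad \frac{\psi(\theta_+)}H=1+\frac{k^2}{2\rho}. \tag{10}$$

Let $\Delta=\omega-b/2$. On $(0,\theta_+)$, relation (9) gives
$$\Delta'+(\coth\theta+k)\Delta=-\tfrac12b\,(k-\tanh\theta)<0 .$$
Thus $\Delta e^{k\theta}\sinh\theta$ is strictly decreasing. It vanishes at $\theta_+$, so $\omega\ge b/2$, and its limit $k\rho(1-1/H)$ at zero is positive. Hence $H>1$. By (10), $\theta_-$ exists and is unique.

By (9), $\omega'$ vanishes at $\theta_-$ and is positive afterwards. This gives $\omega\le k^2/2$ on $[\theta_-,\theta_+]$. Rewrite the differential equation in (9) as
$$\omega'\tanh\theta=b-(1+b)\omega . \tag{11}$$
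At $\theta_-$ it yields $\omega=b/(1+b)$, so $\varphi=1/(1-b^2)=K$. Differentiating $\varphi$ and using (11), we find
$$\varphi'=\frac{(1-\varphi/\rho)\tanh\theta}{1-b}. \tag{12}$$
So $1-\varphi/\rho$ solves a homogeneous linear equation. It is positive at $\theta_+$, where $\varphi=(\rho+1/\rho)/2$, and is therefore positive throughout. Hence $\varphi'>0$. Next,
$$h=h'\tanh\theta,\qquad g=h'(k-\tanh\theta),\qquad g'=-h'(1-b). \tag{13}$$
These give the assertions about $g$. At $\theta_+$ we have $h^2=\rho$ and $1-2\omega=1/\rho$, so $\varphi_2=1$. This proves (a).

By (11) and (13),
$$(h(1-\omega))'=h'(1-b+b\omega)=-g'\varphi,$$
$$(h^2(1-2\omega))'=2hh'(1-b)(1-\omega)=-2g'h(1-\omega).$$
Differentiating the definitions of $\varphi_1$ and $\varphi_2$ completes (b).

For (c), relation (11) gives
$$\varphi(1-2\omega)-(1-\omega)^2=\frac{\omega\,\omega'\tanh\theta}{1-b}.$$
Hence $\chi=1$ at $\theta_-$ and $\chi>1$ afterwards. Since $\omega'(\theta_-)=0$, we have $\chi'(\theta_-)=\varphi'(\theta_-)/K>0$. Since $b\le2\omega<1$,
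$$\varphi\le1+\frac{2\omega^2}{1-2\omega}\le\frac{2(1-\omega)^2}{1-2\omega},$$
which is $\chi\le2$.

For (d), combine (12) and (13) with $1-\omega\ge1/2$ and $1-k\tanh\theta\ge k-\tanh\theta\ge0$:
$$4\gamma h(1-\omega)\ge2h'^2(1-b)^2\ge2g^2 .\qquad∎$$

*Proof of Proposition IV.1.* By (10),
$$\int_{\theta_-}^{\theta_+}\frac{\tanh\theta}{1+k\tanh\theta}\,d\theta=\rho\ln\Big(1+\frac{k^2}{2\rho}\Big).$$
As $\rho\to\infty$, the right side tends to $1/2$, and the integrand tends to $1/2$ uniformly on $[\theta_+-2,\theta_+]$. Thus $\theta_+-\theta_-\to1$, and
$$\frac\rho K=1+k^2\frac{\cosh^2\theta_+}{\cosh^2\theta_-}\to1+e^2 .$$

As $\rho\to1$,
$$\ln H=-\tfrac12\ln(1-k^2)-\ln(1-k^2/2)-k\operatorname{artanh}k=\frac{k^4}{24}+O(k^6).$$
By (10), $\ln\psi(\theta_-)\sim\theta_-^2/2$. Therefore $K-1\sim k^2\theta_-^2\sim k^6/12$, and $k^2\sim\rho-1$. ∎

## Appendix B: Proof of Lemmas V.2 and V.3

*Proof of Lemma V.2.* Relations (5) imply
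$$\|D-Y\|^2=\|D\|^2-N . \tag{14}$$
Hence $\|Y\|^2\le N\le\|D\|^2$. The constraints (5)–(6) are closed in $(D,\theta,Y,N)$, so the maximum is attained and is upper semicontinuous in $D$. Homogeneity is immediate. The choice $\theta=\theta_+$, $Y=0$ shows that $(0,0)$ is always admissible, so $U\ge0$.

For (a), take $\theta=\theta_-$, $N=\|D\|^2/K$, and $Y=(1-\omega)D/K$. These satisfy (5)–(6) because $\varphi(\theta_-)=K$ and $\chi(\theta_-)=1$.

For (b), relations (5)–(6) and Lemma V.1(a),(b) give $\|z\|^2\le\varphi_2N\le N$. If $P+RI\preceq0$, then $R\le0$, and
$$z^\top Pz+RN\le z^\top(P+RI)z\le0 .$$

For (c), let $E=I-Q/q$, so that $0\preceq E\preceq k^2I$. Write $\|u\|_E^2=u^\top Eu$. Since $D\cosh\theta=z+h(D-Y)$, the triangle and Cauchy–Schwarz inequalities give
$$\|D\|_E\cosh\theta\le\|z\|_E+\|D-Y\|\sinh\theta\le\big(\|z\|_E^2+\|D-Y\|^2\big)^{1/2}\cosh\theta .$$
By (14), this says $q(N-z^\top Ez)\le D^\top QD$. Consequently,
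$$z^\top Pz+RN\le D^\top QD+z^\top(P+qE)z+(R-q)N .$$
Maximizing over admissible pairs proves (c). ∎

*Proof of Lemma V.3.* Fix $P$ and $R$, and let $J=\sqrt U$. It suffices to prove that $J$ is convex.

**Reduction to a local inequality.** We will show that every $D$ has a vector $a$ such that
$$J(D')\ge J(D)+\langle a,D'-D\rangle-O(\|D'-D\|^3)\quad\text{as }D'\to D. \tag{15}$$
This implies convexity. Indeed, suppose that $J$ exceeds its chord somewhere on a segment parametrized by $s\in[0,1]$. For small $\eta>0$, the upper semicontinuous function $J-\text{chord}-\eta s(1-s)$ then attains its maximum at an interior point. At that point, the symmetric second difference of $J$ with a small step $\sigma$ is at most $-2\eta\sigma^2$. This contradicts (15).

If $U(D)=0$, then (15) holds with $a=0$. Otherwise, choose a maximizer $(z,N)$ with parameters $(\theta,Y)$. Then $N>0$, and by scaling we may assume $N=1$. It is enough to find $a$ such that
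$$U(D+d)\ge\big(J(D)+\langle a,d\rangle\big)^2-O(\|d\|^3)\quad\text{for small }d\perp Y. \tag{16}$$
To see this, write $D'=\lambda(D+d)$ with $\lambda=\langle Y,D'\rangle/\langle Y,D\rangle$. By homogeneity, (16) bounds $J(D')$ from below by $\lambda J(D)+\langle a,D'-\lambda D\rangle$, up to a cubic error. This expression is linear in $D'$ and equals $J(D)$ at $D$.

Put $\pi=Pz$. We prove (16) in four cases.

**Case 1: $\theta=\theta_+$.** Here $g=0$, so $(z,1)$ is admissible for every $D+d$ with $d\perp Y$. Thus (16) holds with $a=0$.

**Case 2: $\theta<\theta_+$ and $Y$ is parallel to $D$.** For any unit vector $n$, the last two relations in (5) are solved by
$$Y=\frac{1-2\omega}{1-\omega}\langle n,D\rangle\,n,\qquad N=\frac{1-2\omega}{(1-\omega)^2}\langle n,D\rangle^2 .$$
The inequality in (6) becomes $\|D\|^2\le\chi(\theta)\langle n,D\rangle^2$. Our maximizer has $n=D/\|D\|$.

Tilt $n$ by a small angle $s$, of either sign, toward a unit vector $e\perp D$. By Lemma V.1(c), admissibility is retained after increasing $\theta$ by $O(s^2)$ if necessary. The scalar $N$ changes by $O(s^2)$, and $z$ changes by $sh\|Y\|e+O(s^2)$. Maximality gives $\langle\pi,e\rangle=0$. Thus $\pi$ is parallel to $Y$, and
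$$(z+gd)^\top P(z+gd)+R\ge U(D)\quad\text{for }d\perp Y. \tag{17}$$

If $\theta>\theta_-$, the inequality in (6) is strict. Then $(z+gd,1)$ is admissible for $D+d$ when $d$ is small, and (17) proves (16).

If $\theta=\theta_-$, keep $n$ fixed and increase $\theta$ by $O(\|d\|^2)$ to obtain a pair admissible for $D+d$. Since $\omega'(\theta_-)=0$, both $Y$ and $N$ change by $O(\|d\|^4)$. The vector $g'D+h'Y$ vanishes, because it is parallel to $D$ and, by Lemma V.1(b), orthogonal to $D$. The new pair is therefore $(z+gd,1)+O(\|d\|^3)$, and (17) again proves (16).

**Preparation for the remaining cases.** Now let $\theta<\theta_+$, with $D$ and $Y$ linearly independent. Then $\theta>\theta_-$, since $\chi(\theta_-)=1$. Choose orthonormal vectors $e_1,e_2$ such that
$$hY=\eta e_1,\qquad D=\alpha e_1+\beta e_2,\qquad \eta,\alpha,\beta>0 .$$
Rotations that fix $D$ preserve admissibility. By maximality, $\pi$ has no component outside the plane of $D$ and $Y$, so $\pi=\pi_1e_1+\pi_2e_2$.

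Vary $\theta$ while keeping $D$ and $N=1$ fixed, and move $Y$ smoothly in this plane so that (5) holds. Lemma V.1(b) gives
$$\langle z',Y\rangle=0,\qquad \langle z',D\rangle=-g'\,(\varphi-\|D\|^2). \tag{18}$$
Thus, wherever $\varphi>\|D\|^2$, the vector $z'$ is a positive multiple of the current $e_2$.

**Case 3: $\|D\|^2<\varphi$.** Variations of $\theta$ of both signs are admissible, so (18) gives $\pi_2=0$. Then (17) holds, and $(z+gd,1)$ is admissible for $D+d$ for small $d\perp Y$. This proves (16).

**Case 4: $\|D\|^2=\varphi$.** Increasing $\theta$ is admissible. If $\pi_2$ were positive, (18) shows that a small increase would strictly raise the objective. Hence $\pi_2\le0$.

We obtain a second optimality condition from (8). Parametrize the curve $(\varphi,\varphi_1,\varphi_2)$ by its first coordinate $\tilde\varphi$. Keep $D$ fixed, set $N=\|D\|^2/\tilde\varphi$, and move $z$ in the plane so that (8) holds. At $\tilde\varphi=\varphi$, Lemma V.1(b) gives the derivatives
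$$\dot N=-\frac1\varphi,\qquad \langle\dot z,D\rangle=-\frac{\eta\alpha}\varphi,\qquad 2\langle\dot z,z\rangle=-\frac{2g\eta\alpha+\eta^2}{\varphi}.$$
Hence $\dot z=-\frac{\eta}{2\varphi}\big(e_1+\frac\alpha\beta e_2\big)$. The stationarity condition $2\langle\pi,\dot z\rangle+R\dot N=0$ yields
$$R=-\eta\Big(\pi_1-\frac\alpha\beta|\pi_2|\Big),\qquad U(D)=g(\alpha\pi_1-\beta|\pi_2|)+\frac{\eta\alpha}\beta|\pi_2| . \tag{19}$$

Now let $d\perp Y$ be small. Put $d_2=\langle d,e_2\rangle$ and $\Delta=2\beta d_2+\|d\|^2$. For the vectors $D+d$ and $z+gd$, the three inner products in (8) are
$$(\varphi+\Delta,\ \varphi_1+g\Delta,\ \varphi_2+g^2\Delta).$$
Since $dg/d\varphi=-\gamma$, the point of the curve with the same first coordinate is
$$\big(\varphi+\Delta,\ \varphi_1+g\Delta-\tfrac12\gamma\Delta^2,\ \varphi_2+g^2\Delta-g\gamma\Delta^2\big)+O(|\Delta|^3).$$
The vectors $D$ and $z$ are independent. By the implicit function theorem, a correction of $z+gd$ by a vector in their plane reaches this point. The corrected vector is
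$$\tilde z=z+gd-2\gamma\beta d_2^2\,e_2+O(\|d\|^3).$$
By (8), the pair $(\tilde z,1)$ is admissible for $D+d$. Therefore
$$U(D+d)\ge U(D)+2g\pi_2d_2+g^2d^\top Pd+4\gamma\beta|\pi_2|d_2^2-O(\|d\|^3).$$
Inequality (16), with $a=g\pi_2e_2/J(D)$, follows once we show that
$$U(D)\big(g^2d^\top Pd+4\gamma\beta|\pi_2|d_2^2\big)\ge g^2\pi_2^2d_2^2 . \tag{20}$$

If $R\ge0$, then $U(D)\ge z^\top Pz$. Since $\pi_2d_2=z^\top Pd$, the Cauchy–Schwarz inequality proves (20).

If $R<0$, then (19) gives $\pi_1>\alpha|\pi_2|/\beta$. We also have $\beta\le\alpha$, because $(\alpha^2+\beta^2)/\alpha^2=\chi\le2$. Hence $\alpha\pi_1\ge\beta|\pi_2|$, and (19) gives $U(D)\ge\eta\alpha|\pi_2|/\beta$. Since $\eta\alpha=h(1-\omega)$, Lemma V.1(d) proves (20). ∎

## Appendix C: Proof of Lemmas V.4 and V.5

*Proof of Lemma V.4.* We construct a continuous plan and then discretize it. In the Hilbert space $\mathbb R\oplus L^2([\theta_-,\theta_+],d\varphi)$, define
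$$D_\theta=\big(\sqrt K,\ \mathbf 1_{[\theta_-,\theta]}\big),\qquad z_\theta=\big(\varphi_1(\theta_-)/\sqrt K,\ g(\cdot)\mathbf 1_{[\theta_-,\theta]}\big).$$
Since $\chi(\theta_-)=1$, we have $\varphi\varphi_2=\varphi_1^2$ at $\theta_-$. Lemma V.1(b) then shows that $(D_\theta,z_\theta)$ satisfies (8) with $N=1$ for every $\theta$. In particular, $z_*=z_{\theta_+}$ is a unit vector, and $Y_\theta=(z_\theta-g(\theta)D_\theta)/h(\theta)$ satisfies (5).

Take as the viewing direction
$$w_\theta=\frac{D_\theta-Y_\theta}{\sqrt{\varphi-1}}=\frac{D_\theta\cosh\theta-z_\theta}{h\sqrt{\varphi-1}} .$$
It is a unit vector by (14), and it is orthogonal to all later increments of $D$ and $z$. From $\langle D_\theta-Y_\theta,D_\theta\rangle=\varphi-1+\omega=(\varphi-1)/b$, we obtain
$$\beta(\theta):=\langle w_\theta,z_*\rangle=\frac{\sqrt{\varphi-1}}{k\sinh\theta}>0,\qquad \langle w_\theta,D_\theta\rangle=\beta(\theta)\cosh\theta .$$
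It follows that
$$\|D_\theta\|^2-k^2\langle w_\theta,D_\theta\rangle^2=1-k^2\beta(\theta)^2 . \tag{21}$$
For $\theta\le\vartheta$, the inner product $\langle w_\theta,w_\vartheta\rangle$ is a positive multiple of $\beta(\theta)(\cosh\theta\cosh\vartheta-1)$, and so it is positive.

The definitions give $(hY_\theta)'=-g'D_\theta$. Equivalently,
$$(e^{k\theta}Y_\theta)'=e^{k\theta}(\coth\theta-k)(D_\theta-Y_\theta).$$
At $\theta_-$, the vectors $Y$ and $D-Y$ are parallel and have inner product $\omega>0$. Also, $z_*=h(\theta_+)Y_{\theta_+}$. Integrating, we find
$$z_*=\int w_\theta\,d\nu(\theta),$$
where $\nu$ consists of a positive atom at $\theta_-$ and a positive continuous density.

Let $d\mu=d\nu/\beta$, let $m$ be the total mass of $\mu$, and let $W=\int w_\theta w_\theta^\top d\mu$. Then $Wz_*=z_*$, and
$$\int\langle w_\theta,w_\vartheta\rangle\beta(\vartheta)\,d\mu(\vartheta)=\beta(\theta).$$
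The symmetric kernel and the function $\beta$ are positive. By the Schur test, the integral operator with this kernel has norm one on $L^2(\mu)$. It is the Gram operator of the family $(w_\theta)$, so $\|W\|=1$. Thus the smallest eigenvalue of $\int(I-k^2w_\theta w_\theta^\top)\,d\mu$ is $m-k^2>0$. On the other hand, (21) and $\int\beta^2d\mu=\langle z_*,Wz_*\rangle=1$ give
$$\int D_\theta^\top(I-k^2w_\theta w_\theta^\top)D_\theta\,d\mu=m-k^2 . \tag{22}$$

Now take a partition $\theta_-=\theta_0<\dots<\theta_n=\theta_+$. Let $e_0=(1,0)$, and let $e_j$ be the normalized indicator of the $j$-th cell. Set
$$q_0=\mu(\{\theta_-\}),\qquad q_j=\mu((\theta_{j-1},\theta_j]),\qquad D_j=D_{\theta_j}/\sqrt K .$$
Let $w_j$ be the normalized projection of $w_{\theta_j}$ onto $\operatorname{span}(e_0,\dots,e_n)$. It lies in $\operatorname{span}(e_0,\dots,e_j)$, and $D_j$ has the required form.

As the mesh tends to zero, the projections converge strongly to the identity, and hence uniformly on the compact curve $\{w_\theta\}$. Therefore $\sum_jq_jw_jw_j^\top\to W$ in norm. It follows that $\lambda_{\min}(\sum_jQ_j)\to m-k^2$, and (22) gives $\mathcal I\to(m-k^2)/K$. Take a sufficiently fine partition, and rescale all $q_j$ by a common factor so that the smallest eigenvalue equals $\tau$. ∎

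*Proof of Lemma V.5.* Decompose $v^\perp$ into orthogonal blocks $\mathcal B_1,\dots,\mathcal B_n$, each of dimension at least $M=\lfloor(p-1)/n\rfloor$. Draw
$$x=\xi v+\sum_{j=1}^nx_j,$$
where $\xi\sim N(0,\sigma^2)$, each $x_j$ is standard Gaussian in $\mathcal B_j$, and all are independent. We associate a planner with each value of $x$. The supremum in (3) is at least the average risk over these pairs.

**The planner.** Number the rounds $0,\dots,n$. Before round $j\ge1$, the planner selects a unit vector $u_j\in\mathcal B_j$. Let $\tilde w_j$ and $\tilde D_j$ be the images of $w_j$ and $D_j$ under the isometry $e_0\mapsto v$, $e_i\mapsto u_i$. In round $j$, the planner uses
$$\tilde Q_j=q_j(I-k^2\tilde w_j\tilde w_j^\top).$$
This matrix depends only on $u_1,\dots,u_j$. The matrices satisfy (2), and their sum is at least $\tau I$. If the threshold is reached early, we give the filter the remaining observations as well.

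In each round $l<j$, the block $\mathcal B_j$ is observed with precision $q_lI$, independently of all other components. Call these observations the *early data* of block $j$. Given them,
$$x_j\sim N(m_j,s_j^2I),\qquad s_j^{-2}=1+\sum_{l<j}q_l,$$
where $m_j$ is a function of the early data. Thus $G_j=(x_j-m_j)/s_j$ is standard Gaussian and independent of the early data.

Put $c_j=\xi d_j/s_j$ and
$$L_j(u,G)=\exp\big(c_j\langle u,G\rangle-c_j^2/2\big).$$
Let $\bar L_j(G)$ be the average of $L_j(u,G)$ over the unit sphere of $\mathcal B_j$. The planner draws $u_j$ with density $L_j(\cdot,G_j)/\bar L_j(G_j)$ relative to the uniform distribution.

**An ideal experiment.** Condition on $\xi$. Relative to the product of the uniform and standard Gaussian laws, the pair $(u_j,G_j)$ has density $L_j/\bar L_j$. Define an ideal experiment by replacing this density with $L_j$. In both experiments:

- the pairs $(u_j,G_j)$ are independent of each other and of the early data;
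- the early data have the same law;
- $x_j=m_j+s_jG_j$;
- all remaining observations are generated from $x$ and $u_1,\dots,u_n$ according to (1).

The total variation distance between the two experiments, given $\xi$, is therefore at most $\frac12\sum_j\mathsf E|\bar L_j(G)-1|$, where $G$ is standard Gaussian. For independent uniform unit vectors $u,u'\in\mathcal B_j$,
$$\mathsf E\bar L_j=1,\qquad \mathsf E\bar L_j^2=\mathsf E\exp\big(c_j^2\langle u,u'\rangle\big)\le\exp\big(c_j^4/(2M)\big).$$
The inequality holds because $\langle u,u'\rangle$ is symmetric and its even moments are at most those of $N(0,1/M)$. So the distance tends to zero as $p\to\infty$ for every $\xi$. By dominated convergence, it also tends to zero after averaging over $\xi$. Since $\ell$ is bounded, the average risks in the two experiments differ by $o(1)$, uniformly over all filters.

**Risk in the ideal experiment.** In this experiment $u_j$ is uniform, and $G_j-c_ju_j$ is an independent standard Gaussian vector. Put
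$$\bar x_j=x_j-\xi d_ju_j=m_j+s_j(G_j-c_ju_j).$$
Then $\bar x_j$ and the early data have the joint law that $x_j$ and the early data have in the original experiment. They are also independent of $\xi$ and $u_j$. In other words, block $j$ is observed with mean $\bar x_j$ before round $j$, and with mean $\bar x_j+\xi d_ju_j$ from round $j$ on.

Let $\bar x=\sum_j\bar x_j$. The variables $(\bar x,u_1,\dots,u_n)$ are independent of $\xi$. Conditionally on them and on $\xi$, the observations are independent, with
$$y_l\sim N\big(\bar x+\xi\tilde D_l,\ \tilde Q_l^{-1}\big),\qquad l=0,\dots,n .$$
Reveal $\bar x$ and $u_1,\dots,u_n$ to the filter. The posterior law of $\xi$ is then Gaussian with precision
$$\sigma^{-2}+\sum_{l=0}^n\tilde D_l^\top\tilde Q_l\tilde D_l=\sigma^{-2}+\mathcal I .$$
Among intervals of a given length, the one centered at the mean has the largest Gaussian probability. Hence every filter has average loss at least $\mathsf E\,\ell\big(|Z|/\sqrt{\sigma^{-2}+\mathcal I}\big)$ in the ideal experiment. Letting $p\to\infty$ and then $\sigma\to\infty$ completes the proof. ∎
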